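\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\title{Complete Decomposition of Symmetric Tensors:\\ Linear Time is Optimal at Order Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T=\sum_{a=1}^n u_a^{\otimes 3}$, where $u_1,\dots,u_n\in\C^n$ are linearly independent. Koiran and Saha showed how to approximate the $u_a$ to accuracy $\eps$ in $O(n^3)$ operations when $1/\eps$ and a bound $B$ on the condition number are polynomial in $n$. Such a tensor has only $n^2$ parameters, and two slices determine it in the generic case, so one could hope for a sublinear algorithm. We prove that there is none in the worst case, when $T$ is accessed through its entries. For $\eps\le 1/4$ we obtain the following.
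\begin{itemize}
\item If $B\ge 2n+3$, an algorithm with error probability $p$ must, on one fixed input, read each of the $\binom{n+2}{3}$ entries with probability at least $1-2p$.
\item If $B\ge n^2$, the number of significant bits of the input that must be read is $\Theta(n^3\log B+n^2\log\frac1\eps)$.
\item Finding any $k$ of the components requires $\Omega(kn^2)$ entries, even when the components form a unitary matrix. For exact queries this is tight when $k\ge\log n$.
\end{itemize}
We also determine the exponent of the number of exact queries needed at each fixed order $d\ge3$. For adaptive algorithms it is $3$, except for real components at even order, where it is $2$. For non-adaptive algorithms it is $3$ at odd order and $4$ at even order. Our upper bounds count accesses to the input, not running time.

\medskip\noindent\textbf{Keywords:} tensor decomposition; lower bounds; query complexity; finite precision.
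\end{abstract}

\section{Introduction}

An algorithm that runs in linear time is usually considered optimal, because it has to read its input. This reasoning does not apply to promise problems, where most of the input may be redundant. The problem solved in linear time by Koiran and Saha~\cite{KS22} is an extreme example. Its input has about $n^3/6$ entries but lies on a variety of dimension $n^2$, and almost every input can be decomposed from its first two slices. Moreover, the $O(n^3)$ term in their running time comes only from the steps that sweep through the tensor. The remaining steps run in nearly matrix multiplication time.

In this paper we show that the sweep cannot be avoided. We then determine how accurately the entries must be read, what it costs to find only some of the components, and what happens at higher order.

\subsection{Symmetric tensor decomposition}

Fix $d\ge3$. For a matrix $U\in GL_n(\C)$ with rows $u_1,\dots,u_n$, write
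\[
T_U=\sum_{a=1}^n u_a^{\otimes d}.
\]
Following~\cite{KS22}, we call such a tensor \emph{diagonalisable}. Its \emph{components} $u_a$ are unique up to order and multiplication by $d$-th roots of unity. We say that it has \emph{real components} if $U$ can be chosen real. We often describe $T_U$ by the polynomial $\sum_a(u_a^Tx)^d$. The order is $d=3$ unless stated otherwise, and logarithms are in base 2.

\begin{definition}[\cite{KS22}]
The condition number of $T=T_U$ is $\kappa(T)=\kappa_F(U)=\|U\|_F^2+\|U^{-1}\|_F^2$. An $\eps$-approximate decomposition of $T$ is a list $u'_1,\dots,u'_n$ such that $\|u'_a-\omega_au_{\pi(a)}\|\le\eps$ for some permutation $\pi$ and some $d$-th roots of unity $\omega_a$.
\end{definition}

We always have $\kappa(T)\ge2n$, with equality exactly when $U$ is unitary.

\subsection{Model of computation}

The entries of a symmetric tensor are indexed by multisets of $d$ indices, which we call \emph{positions}. The \emph{support} of a position is its set of distinct indices. An algorithm may be randomized and may perform any computation for free. It accesses $T$ in one of two ways.
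\begin{itemize}
\item An \emph{exact query} names a position $\alpha$ and returns $T_\alpha$. It costs 1.
\item A \emph{rounded query} names a position $\alpha$ and an integer precision $b\ge1$. It returns an adversarially chosen $z$ with $|z-T_\alpha|\le2^{-b}|T_\alpha|$, and it costs $b$ bits.
\end{itemize}
The second kind models the floating point input of~\cite{KS22}, with the extra freedom to choose a different precision for each entry. The cost of an algorithm is its worst-case total cost. It is \emph{non-adaptive} if it chooses all its queries before seeing any answer.

An arithmetic operation involves at most two entries, so a lower bound on exact queries is also a lower bound on running time, up to a constant factor.

\subsection{Results and techniques}

The algorithm of~\cite{KS22} is given $B\ge\kappa(T)$. With probability $1-o(1)$ it finds an $\eps$-approximate decomposition in $O(n^3+T_{MM}(n)\log^2\frac{nB}{\eps})$ operations, using $O(\log^4(\frac{nB}{\eps})\log n)$ bits of precision. Here $T_{MM}(n)$ is the cost of stable matrix multiplication. Our main theorem shows that the $n^3$ term cannot be improved.

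\begin{theorem}[Main theorem]\label{th:main}
Let $n\ge5$ and $\eps\le1/4$. Consider an algorithm that returns an $\eps$-approximate decomposition, with probability at least $1-p$, for every diagonalisable tensor with $\kappa(T)\le B$.
\begin{enumerate}
\item[(i)] Suppose that $B\ge2n+3$ and that the algorithm makes exact queries. On input $\sum_ie_i^{\otimes3}$, it reads each of the $\binom{n+2}3$ positions with probability at least $1-2p$.
\item[(ii)] Suppose that $B\ge200n$ and that the algorithm makes rounded queries. There is an input on which each of $\binom{n-2}3$ positions is read, with probability at least $1-2p$, at precision greater than $\frac32\log\frac{B}{200n}$. If $\eps\le\sqrt{n/B}$, the factor $\frac32$ can be replaced by $3$. This holds even if the algorithm is only required to work for real components.
\end{enumerate}
\end{theorem}

Thus the running time of~\cite{KS22} is optimal up to a constant factor whenever $2n+3\le B\le n^{O(1)}$ and $n^{-O(1)}\le\eps\le1/4$. An algorithm with their success probability cannot even skip one percent of the entries. Part~(ii) says that the condition number is paid for on almost every entry. The next theorem says that the accuracy has to be paid for on only $n^2$ of them.

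\begin{theorem}\label{th:bits}
Let $n$ be large enough, $B\ge n^2$ and $\eps\le1/4$. Consider algorithms that make rounded queries and return an $\eps$-approximate decomposition with probability at least $2/3$ whenever $\kappa(T)\le B$. The least cost of such an algorithm is
\[
\Theta\Big(n^3\log B+n^2\log\frac1\eps\Big)\quad\text{bits}.
\]
\end{theorem}

The inputs compared in the proof of Theorem~\ref{th:main} differ in at most four components. One might therefore hope to find most components quickly, or to obtain a small backward error. This is not possible either, even at the smallest possible condition number.

\begin{theorem}\label{th:partial}
There is a constant $c>0$ such that the following holds for all large enough $n$ and all $1\le k\le n$.
\begin{enumerate}
\item[(i)] If $3\mid n$, there is a distribution on tensors $T_U$ with $U$ unitary on which any algorithm making at most $ckn^2$ exact queries finds $k$ components with probability at most $2^{-k}$. Here finding $k$ components means returning $k$ vectors within distance $1/4$ of $k$ distinct components, up to cube roots of unity.
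\item[(ii)] On the same distribution, an algorithm making at most $cn^3$ exact queries returns a tensor $\widehat T$ (of any rank) with $\|\widehat T-T\|_F\le\frac14\|T\|_F$ with probability at most $2^{-n}$.
\item[(iii)] If $7\mid n$, the conclusion of (i) also holds for a distribution on real matrices $U$ with $\|U\|\,\|U^{-1}\|<6$ and $\kappa_F(U)\le12n$.
\item[(iv)] Conversely, $k$ components of any diagonalisable tensor can be determined from $n^2(k+2+\log n)$ exact queries, deterministically.
\end{enumerate}
\end{theorem}

At order $d$ the input has $\Theta(n^d)$ entries, and one could expect that they must again all be read. This is false, and the right answer depends on the field and on the parity of $d$.

\begin{theorem}\label{th:orders}
Fix $d\ge3$ and $\eps\le1/4$. The number of exact queries needed to find an $\eps$-approximate decomposition of a diagonalisable tensor of order $d$, with probability at least $2/3$, is as follows.
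\begin{center}
\begin{tabular}{l|c|c}
 & adaptive & non-adaptive\\\hline
$d$ odd, real or complex components & $\Theta(n^3)$ & $\Theta(n^3)$\\
$d$ even, complex components & $\Theta(n^3)$ & $\Theta(n^4)$\\
$d$ even, real components & $\Omega(n^2)$, $O(n^2\log n)$ & $\Theta(n^4)$
\end{tabular}
\end{center}
The lower bounds hold under the promise $\kappa(T)\le64n$. The upper bounds are deterministic, need no bound on $\kappa(T)$, and determine the components exactly.
\end{theorem}

A factor $\log n$ remains open in one cell of the table. We make no claim about the running time of our algorithms, or about the numerical stability of those that use exact queries.

\subsubsection{Related work and discussion}

The closest earlier work is by Song, Woodruff and Zhang~\cite{SWZ16}, who decompose real orthogonal tensors in sublinear time by importance sampling. They need estimates of the norms of the slices. They obtain these for symmetric tensors of even order with positive coefficients, and at order 3 for small rank. They also show that sublinear time is impossible in general for \emph{non-symmetric} tensors. The use of positivity at even order to obtain norms cheaply appears in their work, and we use it in a different way in Section~\ref{sec:even}.

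The usual way to prove such an impossibility result is to hide a single nonzero entry in the zero tensor. In the symmetric case this produces $x_ix_jx_k$, which is not a sum of cubes of independent linear forms. For the promise problem of~\cite{KS22}, we know of no earlier lower bound beyond the $\Omega(n^2)$ given by counting parameters.

The literature on tensor completion gives upper bounds under additional hypotheses. Krishnamurthy and Singh~\cite{KrS13} use adaptive sampling and assume incoherence. Haselby, Iwen, Karnik and Wang~\cite{HIKW24} recover a rank-$r$ tensor from $O(nr\log r+dnr)$ adaptively chosen entries, by applying simultaneous diagonalisation to a few slices. Besides incoherence, they assume that any constant-size set of slices separates the components. For $r=n$ their bound is $O(n^2\log n)$. Theorem~\ref{th:partial} shows that this separation hypothesis cannot be replaced by a bound on the condition number.

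Koiran and Saha extended their $O(n^3)$ algorithm to $r\le n$ independent components in~\cite{KS24}. Padding our examples with zeros gives a lower bound of $\Omega(r^3)$ for that problem, so their extension is optimal when $r=\Omega(n)$.

Our results on precision concern the input only. They do not decide whether the working precision of~\cite{KS22} can be made logarithmic while keeping linear time. That precision is dictated by matrix diagonalisation, and Colbrook~\cite{Col26} has recently obtained Schur decompositions with logarithmic precision in cubic time up to logarithmic factors.

\subsubsection{The constructions}\label{sec:gadgets}

The lower bounds come from changes to a decomposition that cannot be seen from any two of the variables involved. The first is a classical identity from the Hesse pencil of cubics (see~\cite{AD09}). With $\omega=e^{2\pi\iota/3}$ and $\iota^2=-1$,
\begin{equation}\label{eq:hesse}
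x_1^3+x_2^3+x_3^3+6x_1x_2x_3=\frac13\sum_{a=0}^2(x_1+\omega^ax_2+\omega^{2a}x_3)^3 .
\end{equation}
So one off-diagonal entry of the diagonal tensor can be changed without breaking the promise.

To handle real components and higher orders we use a third finite difference. Let
\begin{align}
g&=-y^d+\sum_{i=1}^3(y+x_i)^d,\label{eq:g}\\
g'&=-(y+x_1+x_2+x_3)^d+\sum_{1\le i<j\le3}(y+x_i+x_j)^d.\label{eq:g'}
\end{align}
Each expression involves four independent linear forms, and $g-g'$ is divisible by $x_1x_2x_3$ for every $d$. The variable $y$ can be shared by all triples of the other variables, which gives $\Theta(n^3)$ disjoint ways to modify one tensor. A third construction, based on the Fano plane, gives a real analogue of~\eqref{eq:hesse} with no shared variable.

\subsubsection{Proof overview and organization of the paper}

\textbf{Reading every entry.} Section~\ref{sec:prelim} recalls two standard tools. In Section~\ref{sec:main} we combine the identities above with a block sensitivity argument to prove Theorem~\ref{th:main}. For part~(ii) we add one large dense component, which pushes the hidden change into the low-order bits of an entry.

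\textbf{Counting bits.} In Section~\ref{sec:bits} we show that a coarse reading of all the entries locates $U$ in a small ball. Inside that ball, $n^2$ well-chosen entries form a system of coordinates.

\textbf{Partial recovery.} In Section~\ref{sec:partial} we hide a random partition of the indices into blocks that only triples of indices can detect. Each block then costs $\Omega(n^2)$ queries to find.

\textbf{Higher orders.} Section~\ref{sec:orders} proves Theorem~\ref{th:orders}. The longest part is the $O(n^2\log n)$ bound. There, positivity allows us to test with a single query whether a whole fibre of the tensor follows from what is already known.

\section{Preliminaries: sensitivity and simultaneous diagonalisation}\label{sec:prelim}

Call two diagonalisable tensors \emph{$\eps$-separated} if they have no common $\eps$-approximate decomposition. This holds if some component of one is at distance more than $2\eps$ from every component of the other, whichever roots of unity are chosen. An \emph{answer table} for $T$ fixes a valid answer to each possible query. The next lemma is the usual block sensitivity argument~\cite{Nis91}.

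\begin{lemma}\label{lem:hybrid}
Let $T,T'$ be $\eps$-separated, with answer tables that agree outside a set $\mathcal Q$ of queries. If an algorithm fails with probability at most $p$ on each table, then on the table of $T$ it makes a query in $\mathcal Q$ with probability at least $1-2p$.
\end{lemma}
\begin{proof}
Run the algorithm on both tables with the same random choices. If the first run avoids $\mathcal Q$, the two runs have the same output, so one of them fails. This has probability at most $2p$.
\end{proof}

We also need simultaneous diagonalisation~\cite{Har70,LRA93}, in a form that allows repeated eigenvalues.

\begin{lemma}\label{lem:split}
Let $u_1,\dots,u_n$ be an unknown basis, and suppose that we know matrices $Q_j=\sum_ac_{aj}u_au_a^T$ for $j$ in a finite set. Put $c_a=(c_{aj})_j$, and group the indices $a$ with $c_a\ne0$ into classes $C$ of proportional vectors $c_a$. Then for each class we can determine the space $S_C=\mathrm{span}\{u_a:a\in C\}$ and all the partial sums $\sum_{a\in C}c_{aj}u_au_a^T$.
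\end{lemma}
\begin{proof}
The sum of the images of the $Q_j$ is $S=\mathrm{span}\{u_a:c_a\neq0\}$. Choose a linear combination $Q=\sum_a\phi(c_a)u_au_a^T$ of the $Q_j$ with image $S$. Here $\phi$ is a linear form, and a generic one will do. Since $\ker Q\subseteq\ker Q_j$, there is a unique linear map $M_j:S\to S$ with $M_jQ=Q_j$. Applying this equation to the dual basis gives $M_ju_a=(c_{aj}/\phi(c_a))u_a$ whenever $c_a\ne0$. So the joint eigenspaces of the $M_j$ are the spaces $S_C$. The partial sums are the products $\Pi_CQ_j$, where $\Pi_C$ projects $S$ onto $S_C$ along the other joint eigenspaces.
\end{proof}

\begin{theorem}[\cite{Har70,LRA93}]\label{th:unique}
Let $R=\sum_{a=1}^rx_a\otimes y_a\otimes z_a$, where the $x_a$ are linearly independent, the $y_a$ are linearly independent, and the $z_a$ are nonzero and pairwise non-proportional. Then every expression of $R$ as a sum of $r$ rank-one tensors has the same terms, up to order.
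\end{theorem}

\section{Every entry must be read}\label{sec:main}

\subsection{Proof of Theorem~\ref{th:main}(i)}

Let $T=\sum_ie_i^{\otimes3}$. For each position we construct a tensor $T'$ that differs from $T$ only at that position, is $\eps$-separated from $T$, and has $\kappa(T')\le2n+3$. The result then follows from Lemma~\ref{lem:hybrid}. In each case we replace a principal block of the identity matrix by a matrix $A$.

\emph{Position $iii$.} Take $A=(2)$. The condition number increases by $9/4$.

\emph{Position $iij$ with $i\ne j$.} Choose $\lambda$ with $\lambda^3=1+\iota$. On the coordinates $(i,j)$ take
\[
A=2^{-1/3}\begin{pmatrix}1&\lambda\\1&\iota\lambda\end{pmatrix}.
\]
Then $T'_{iii}=1$, $T'_{ijj}=\lambda^2(1+\iota^2)/2=0$ and $T'_{jjj}=\lambda^3(1-\iota)/2=1$. Since $|\det A|=1$, we have $\kappa_F(A)=2\|A\|_F^2=2(2^{1/3}+2^{2/3})<6$. The condition number increases by less than 2.

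\emph{Position $ijk$ with distinct indices.} Take $A=3^{-1/3}F$, where $F=(\omega^{al})_{0\le a,l\le2}$. By~\eqref{eq:hesse}, only the position $ijk$ changes. Since $3^{-1/2}F$ is unitary, $\kappa_F(A)=3(3^{1/3}+3^{-1/3})<7$. The condition number increases by less than 1.

In the first case $T'$ has a component of norm 2. In the other two it has a component with two coordinates of modulus greater than $1/2$. In all cases this component is at distance more than $1/2\ge2\eps$ from every unit vector on a coordinate axis. \qed

\subsection{The finite difference construction}

\begin{lemma}\label{lem:trade}
Let $g,g'$ be as in~\eqref{eq:g} and~\eqref{eq:g'}. Then $x_1x_2x_3$ divides $g-g'$, and $g-g'=6x_1x_2x_3$ when $d=3$. Moreover, the list of forms
\[
-(y+x_1+x_2+x_3),\quad y+x_2+x_3,\quad y+x_1+x_3,\quad y+x_1+x_2
\]
is obtained from the list $-y,\ y+x_1,\ y+x_2,\ y+x_3$ by a matrix $G$ with $\|G\|,\|G^{-1}\|\le4$.
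\end{lemma}
\begin{proof}
We have $g-g'=\sum_{I\subseteq\{1,2,3\}}(-1)^{3-|I|}(y+\sum_{i\in I}x_i)^d$. When some $x_i$ is 0 the terms cancel in pairs, which proves divisibility. For $d=3$ the quotient is a constant, and the coefficient of $x_1x_2x_3$ is 6. Finally,
\[
G=\begin{pmatrix}-2&-1&-1&-1\\1&0&1&1\\1&1&0&1\\1&1&1&0\end{pmatrix}
\]
satisfies $G^2=I$ and $\|G\|_F=4$.
\end{proof}

Replacing the second list by the first among the rows of a matrix therefore multiplies $\kappa_F$ by at most 16. We call this operation an \emph{exchange}.

\subsection{Proof of Theorem~\ref{th:main}(ii)}

Let $U_0$ be the matrix of the linear forms
\[
\ell_1=x_1+\sum_{i\ge3}(-1)^ix_i,\qquad\ell_2=-x_2,\qquad\ell_i=x_2+x_i\quad(i\ge3).
\]
Its inverse is given by $x_2=-\ell_2$, $x_i=\ell_i+\ell_2$ for $i\ge3$, and
\[
x_1=\ell_1-\sum_{i\ge3}(-1)^i\ell_i-\Big(\sum_{i\ge3}(-1)^i\Big)\ell_2 .
\]
Both matrices have at most $3n$ nonzero entries, all equal to $\pm1$. Hence $\kappa_F(U_0)\le6n$.

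Set $M=\sqrt{B/(100n)}$ and $\delta=\max(1/M,4\eps)$, so that $1/M\le\delta\le1\le M$. Let $T$ be the tensor of
\[
(M\ell_1)^3+\sum_{i\ge2}(\delta\ell_i)^3 .
\]
Fix distinct $i,j,k\ge3$. Let $T'$ be obtained by an exchange on $\ell_2,\ell_i,\ell_j,\ell_k$, with $y=x_2$. All scaling factors lie in $[1/M,M]$, so both tensors have condition number at most $16\cdot6n\cdot M^2\le B$.

One component of $T$ is $-\delta e_2$. Every component of $T'$ has a coordinate other than the second of modulus at least $\delta>2\eps$. Hence $T$ and $T'$ are $\eps$-separated. By Lemma~\ref{lem:trade} they differ only at position $ijk$, where
\[
|T_{ijk}|=M^3,\qquad T'_{ijk}=T_{ijk}-\delta^3 .
\]

For $T$ we use the table of exact values, which does not depend on $i,j,k$. Put $b_0=3\log(M/\delta)-1$. If $1\le b\le b_0$ then $2^b\le(M/\delta)^3-1$, so $\delta^3\le2^{-b}|T'_{ijk}|$. In that case $T_{ijk}$ is a valid answer to the query $(ijk,b)$ on $T'$. By Lemma~\ref{lem:hybrid}, on input $T$ the algorithm reads position $ijk$ at precision greater than $b_0$ with probability at least $1-2p$.

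Finally, $b_0\ge3\log M-1\ge\frac32\log\frac B{200n}$. If $\eps\le\sqrt{n/B}$ then $\delta=1/M$, and $b_0=6\log M-1\ge3\log\frac B{200n}$. \qed

\section{The number of bits that must be read}\label{sec:bits}

In this section we prove Theorem~\ref{th:bits}.

\subsection{Lower bound}

Since $B\ge n^2$, we have $\log\frac B{200n}=\Omega(\log B)$ for large $n$. Theorem~\ref{th:main}(ii) with $p=1/3$ therefore gives the term $\Omega(n^3\log B)$.

For the other term, consider the matrices
\[
U=\begin{pmatrix}1&\one^T\\0&I+E\end{pmatrix},
\]
where $\one$ is the all-ones vector and the entries of $E$ are multiples of $3\eps$ in $[0,\frac1{2n}]$. There are at least $(6n\eps)^{-(n-1)^2}$ of them. Since $\|E\|\le1/2$, we have $\kappa_F(U)\le13n\le B$.

These tensors are pairwise $\eps$-separated. Indeed, suppose that row $a\ge2$ of $U$ is within $2\eps\le1/2$ of a row of $U'$ multiplied by a cube root of unity. Looking at coordinates $1$ and $a$ shows that this is row $a$ of $U'$ and that the root is 1. The two rows are then equal, by the choice of the grid.

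The columns of $I+E$ are nonnegative and have norm at most $3/2$, so all entries of $T_U$ lie in $[1,5)$. Answer a query of precision $b$ by rounding down to a multiple of $2^{-b}$. This is valid, and there are at most $2^{b+2}\le2^{3b}$ possible answers. By induction on $q$, a deterministic algorithm of cost $q$ has at most $2^{3q}$ outputs on this family. A randomized algorithm succeeds on two thirds of the family for some fixed value of its random choices. Hence
\[
2^{3q}\ge\tfrac23(6n\eps)^{-(n-1)^2}.
\]
This gives $q\ge\Omega(n^2\log\frac1\eps)-O(n^2\log n)$. The last term is absorbed by the bound $\Omega(n^3\log B)$.

\subsection{Upper bound}

We use two simple facts. If $\kappa_F(U)\le B$ then $\|T_U\|_F\le\sum_a\|u_a\|^3\le B^{3/2}$. Also, the change of basis by a matrix $V$ is a linear map on tensors that sends $T_U$ to $T_{UV}$ and has norm at most $\|V\|^3$. To \emph{normalize} a matrix means to permute its rows and multiply them by cube roots of unity. This does not change its tensor.

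\begin{lemma}\label{lem:rigid}
Let $W\in GL_n(\C)$ satisfy $\|T_W-T_I\|_F\le\gamma\le1/20$. Then $W$ can be normalized so that every row of $W-I$ has norm at most $9\gamma$.
\end{lemma}
\begin{proof}
Let $w$ be a row of $W$, let $v$ be the corresponding column of $W^{-1}$, and put $\rho=\|v\|$. Contracting $T_W-T_I$ with $v$ gives
\[
\|ww^T-\mathrm{diag}(v)\|_F\le\gamma\rho .
\]
Let $v_k$ be a coordinate of largest modulus. Since $ww^T$ has rank one, the Eckart--Young theorem gives $\sum_{j\ne k}|v_j|^2\le\gamma^2\rho^2$. Therefore $\|ww^T-v_ke_ke_k^T\|_F\le2\gamma\rho$. Contracting once and twice more with $v$, and using $w^Tv=1$, we get
\[
\|w-v_k^2e_k\|\le2\gamma\rho^2,\qquad|1-v_k^3|\le2\gamma\rho^3 .
\]
Now $|v_k|^3\ge(1-\gamma^2)^{3/2}\rho^3\ge0.996\rho^3$, so the second inequality gives $\rho^3\le1.12$ and $\rho\le1.04$. Let $\zeta$ be the cube root of unity nearest to $v_k$. The other two are at distance at least $\sqrt3/2$ from $v_k$, so $|v_k-\zeta|\le\frac43\cdot2.24\gamma\le3\gamma$. It follows that
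\[
\|w-\zeta^2e_k\|\le2\gamma\rho^2+3\gamma(1+\rho)\le9\gamma .
\]
If another row $w'$ led to the same index $k$, we would have $0=|w'^Tv|\ge|v_k|-9\gamma\rho>0$. So distinct rows lead to distinct indices.
\end{proof}

For a set $\Omega$ of positions, write $|X|_\Omega=\max_{\alpha\in\Omega}|X_\alpha|$. The next lemma chooses $\Omega$ by the maximal volume principle (see~\cite{GT01}).

\begin{lemma}\label{lem:chart}
Let $\kappa_F(V)\le B$ and $r=1/(18n^4B^3)$. There is a set $\Omega$ of $n^2$ positions, depending only on $V$, with the following property. If $U=(I+E)V$ and $U'=(I+E')V$, where all rows of $E$ and $E'$ have norm at most $r$, then
\[
\|U-U'\|_F\le2n^{7/2}B^2\,|T_U-T_{U'}|_\Omega .
\]
\end{lemma}
\begin{proof}
Let $\Lambda_0$ be the derivative of $E\mapsto T_{I+E}$ at $0$. The tensor $\Lambda_0(H)$ has entry $H_{ij}$ at position $iij$ for $i\ne j$, and entry $3H_{ii}$ at position $iii$. So $\|\Lambda_0(H)\|_F\ge\|H\|_F$. Let $\Lambda$ be $\Lambda_0$ followed by the change of basis $V$. Then $\|H\|_F\le B^{3/2}\|\Lambda(H)\|_F$.

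The matrix of $\Lambda$ has one row per position and has rank $n^2$. Let $\Omega$ index $n^2$ rows whose determinant has maximal modulus. By Cramer's rule, every row is a combination of these with coefficients of modulus at most 1. Hence $\|\Lambda(H)\|_F\le n^{7/2}|\Lambda(H)|_\Omega$.

On the ball $\|z\|\le r$, the derivative of $z\mapsto(e_a+z)^{\otimes3}$ differs from its value at 0 by at most $3(2r+r^2)\le9r$ in norm. Put $H=E-E'$. Summing over the rows and changing basis, we obtain
\[
\|T_U-T_{U'}-\Lambda(H)\|_F\le9r\sqrt n\,B^{3/2}\|H\|_F .
\]
Together these inequalities give
\[
\|H\|_F\le n^{7/2}B^{3/2}|T_U-T_{U'}|_\Omega+9rn^4B^3\|H\|_F .
\]
The last term equals $\|H\|_F/2$, and $\|U-U'\|_F\le\sqrt B\,\|H\|_F$.
\end{proof}

Call a matrix \emph{consistent} if it has $\kappa_F\le B$ and all the answers received so far are valid for its tensor. The true matrix $U$ is always consistent. The algorithm is as follows.
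\begin{enumerate}
\item Read every position at precision $b_1=\lceil\log(324n^4B^6)\rceil$. Choose a consistent matrix $V$.
\item Read the set $\Omega$ of Lemma~\ref{lem:chart} at precision $b_2=\lceil\log(4(nB)^{7/2}/\eps)\rceil$. Output the rows of a consistent matrix $U'$.
\end{enumerate}
By the first step, both $T_U$ and $T_{U'}$ are within $2^{1-b_1}B^{3/2}$ of $T_V$ in Frobenius norm. So $T_{UV^{-1}}$ and $T_{U'V^{-1}}$ are within $2^{1-b_1}B^3\le r/9$ of $T_I$. By Lemma~\ref{lem:rigid}, we can normalize $U$ and $U'$ so that Lemma~\ref{lem:chart} applies. By the second step, $|T_U-T_{U'}|_\Omega\le2^{1-b_2}B^{3/2}$, and therefore $\|U-U'\|_F\le\eps$. The cost is at most $n^3b_1+n^2b_2=O(n^3\log B+n^2\log\frac1\eps)$. This proves Theorem~\ref{th:bits}. \qed

\section{The cost of partial recovery}\label{sec:partial}

In this section we prove Theorem~\ref{th:partial}.

\subsection{Blocks that pairs of indices cannot detect}

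Call a matrix $A\in GL_s(\C)$ \emph{hidden} if all its entries have modulus greater than $1/2$, the diagonal entries of $T_A$ are all equal, and $T_A$ vanishes at every position whose support has size 2.

\begin{lemma}\label{lem:hidden}
There is a hidden unitary matrix of size 3. There is a hidden real matrix of size 7 with $\|A\|\,\|A^{-1}\|<6$ and $\kappa_F(A)\le84$.
\end{lemma}
\begin{proof}
By~\eqref{eq:hesse}, the Fourier matrix $3^{-1/2}F$ is hidden.

For the real example, let $\theta\in(-1.55,-1.54)$ be a root of $\theta^3+2\theta^2+2\theta+2$. One exists because the polynomial changes sign on this interval. Index rows by the lines of the Fano plane and columns by its points. Put $\theta$ where the point lies on the line, and $1$ elsewhere. Each diagonal entry of $T_A$ is $3\theta^3+4$. Given two points $i\ne j$, one line contains both, two contain only $i$, two contain only $j$, and two contain neither. Hence
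\[
(T_A)_{iij}=\theta^3+2\theta^2+2\theta+2=0 .
\]
The incidence matrix $N$ has row and column sums 3 and satisfies $N^TN=2I+\one\one^T$. Since $A=\one\one^T+(\theta-1)N$, its singular values are $|3\theta+4|\in(0.62,0.65)$, once, and $\sqrt2\,|\theta-1|\in(3.59,3.61)$, six times. Both bounds follow.
\end{proof}

Let $A$ be one of these two matrices, and let its size $s$ divide $n$. Cut a uniformly random ordering of $[n]$ into $n/s$ consecutive $s$-tuples, called \emph{blocks}. Let $U$ consist of one copy of $A$ on the coordinates of each block. This defines the two distributions of the theorem.

The entries of $T_U$ whose support has size at most 2 do not depend on the ordering. An entry whose support has size 3 is zero unless that support lies in a block. If it does, we say that a query to this entry \emph{finds} the block.

\begin{lemma}\label{lem:find}
An algorithm making at most $q$ queries finds at least $t$ distinct blocks with probability at most $\big(C_0q/(tn^2)\big)^t$, where $C_0=s^2e^{s+1}$.
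\end{lemma}
\begin{proof}
We may assume that the algorithm is deterministic and that $t\le\min(q,n/s)$. For a run that finds $t$ blocks, record the times $\tau_1<\dots<\tau_t$ at which the first $t$ blocks are first found, and those blocks $\beta_1,\dots,\beta_t$ as ordered tuples.

Given the times and $\beta_1,\dots,\beta_{j-1}$, all answers before time $\tau_j$ are determined. So is the query at time $\tau_j$. At most $s^3n^{s-3}$ tuples contain its support. Hence there are at most $\binom qt(s^3n^{s-3})^t$ possible records.

The probability that $t$ given disjoint tuples are all blocks is at most
\[
\Big(\frac ns\Big)^t\frac{(n-st)!}{n!}\le\Big(\frac ns\Big)^t\Big(\frac en\Big)^{st},
\]
because $n!/(n-m)!\ge(n!)^{m/n}\ge(n/e)^m$. A union bound and $\binom qt\le(eq/t)^t$ give the result.
\end{proof}

\subsection{Proof of the lower bounds}

Choose $c$ small enough, and $n$ large enough, that $7C_0(c+n^{-2})\le2^{-7}$ for both values of $s$.

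\emph{Parts (i) and (iii).} For each of the $k$ output vectors, make one more query, at its three coordinates of largest modulus. If the vector is within $1/4$ of a component, its coordinates have modulus greater than $1/4$ in the block of that component and at most $1/4$ elsewhere. The extra query then finds that block. A successful run therefore finds at least $t=\lceil k/7\rceil$ blocks with at most $ckn^2+k$ queries. By Lemma~\ref{lem:find} this has probability at most $2^{-7t}\le2^{-k}$.

\emph{Part (ii).} Here $\|T\|_F^2=n$, and the entry of $T$ on each block is $1/\sqrt3$. Symmetrizing $\widehat T$ does not increase the error, so we assume that it is symmetric. Let $\mathcal H$ be the family of 3-element sets $\{i,j,l\}$ with $|\widehat T_{ijl}|\ge1/(2\sqrt3)$. A block that is not in $\mathcal H$ contributes at least $6/12$ to $\|\widehat T-T\|_F^2$, and so does a member of $\mathcal H$ that is not a block. In a successful run there are at most $n/8$ such sets. Then $|\mathcal H|\le n$, and $\mathcal H$ contains at least $n/3-n/8\ge n/7$ blocks. Querying $\mathcal H$ whenever it has at most $n$ members thus finds at least $\lceil n/7\rceil$ blocks with at most $cn^3+n$ queries. By Lemma~\ref{lem:find} this has probability at most $2^{-n}$. \qed

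\subsection{Proof of the upper bound}

A \emph{piece} is a nonempty set $C$ of components, together with an index $j$ such that $u_{aj}\ne0$ for all $a\in C$ and the matrix $Q_C=\sum_{a\in C}u_{aj}u_au_a^T$ is known. Its size is the rank of $Q_C$. We use three operations.

\emph{Output.} If $C=\{a\}$, the $(j,j)$ entry of $Q_C$ is $u_{aj}^3$ and its $j$-th column is $u_{aj}^2u_a$. This gives $u_a$ up to a cube root of unity.

\emph{Split.} If $|C|\ge2$, choose $l$ such that the coordinates $j$ and $l$ are linearly independent on the image of $Q_C$. Then $u_{al}/u_{aj}$ is not constant on $C$. Read the slice $T_l=\sum_au_{al}u_au_a^T$. Lemma~\ref{lem:split}, applied to $Q_C$ and $T_l$, gives the partial sums of $Q_C$ over the level sets of this ratio. Group these level sets into two pieces.

\emph{Start.} Let $T'$ be $T$ minus the components already output. The vector $(T'_{jji})_i$ is the sum of $u_{aj}^2u_a$ over the remaining components. It is nonzero exactly when one of them has $u_{aj}\neq0$. We read the $n^2$ entries $T_{jji}$ once, at the beginning, so we can find such an index $j$. The $j$-th slice of $T'$ is then the matrix of a piece.

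Keep the pieces on a stack. If the stack is empty, start. If the top piece is a singleton, output it. Otherwise split it and put the smaller part on top. Every piece remains at least as large as all the pieces above it together, so the height of the stack is at most $1+\log n$. Each slice that we read increases the height plus the number of outputs by one, and an output leaves this quantity unchanged. Hence at most $k+1+\log n$ slices have been read at the time of the $k$-th output. This proves part~(iv). \qed

\section{Tensors of higher order}\label{sec:orders}

In this section we prove Theorem~\ref{th:orders}.

\subsection{Lower bounds}

\textbf{The bound $\Omega(n^3)$.} Let $\zeta^d=-1$. For odd $d$ we take $\zeta=-1$, and all the components below are then real. Let $T$ be the tensor of
\[
(\zeta x_1)^d+\sum_{i\ge2}(x_1+x_i)^d .
\]
It has $\kappa(T)=4n-2$. For distinct $i,j,k\ge2$, replace the four terms that make up $g$ (with $y=x_1$) by those of $g'$. Factors of modulus 1 on the rows do not affect $\kappa_F$, so the new tensor $T'$ has $\kappa(T')\le64n$. Every component of $T'$ is at distance at least 1 from the first coordinate axis, so $T$ and $T'$ are $\eps$-separated.

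By Lemma~\ref{lem:trade}, they differ only at positions with support $\{i,j,k\}$ or $\{1,i,j,k\}$. These sets of positions are disjoint for different triples. By Lemma~\ref{lem:hybrid}, the expected number of queries on $T$ is at least $\frac13\binom{n-1}3$.

For even $d$ these tensors are real combinations of powers of real forms, with exactly one negative coefficient. So the algorithm of Section~\ref{sec:even} cannot be extended to allow even one negative sign.

\medskip\noindent\textbf{The bound $\Omega(n^2)$ for even $d$.} In $\sum_ie_i^{\otimes d}$, replace $e_i$ and $e_j$ by $2^{-1/d}(e_i\pm e_j)$. This changes only positions with support $\{i,j\}$, and adds less than 1 to the condition number. The two tensors are $\eps$-separated because $2^{-1/d}>1/2$. Lemma~\ref{lem:hybrid} gives $\frac13\binom n2$ queries.

\medskip\noindent\textbf{The non-adaptive bound $\Omega(n^4)$ for even $d$.} Fix a set $I$ of four indices. Let $T^\pm$ have as components the $e_i$ with $i\notin I$ and, on the coordinates in $I$, the four vectors $\frac12(1,\sigma_2,\sigma_3,\sigma_4)$ with signs satisfying $\sigma_2\sigma_3\sigma_4=\pm1$. Both component matrices are real orthogonal. A component of $T^+$ supported on $I$ has inner product of modulus at most $1/2$ with every component of $T^-$. So the two tensors are $\eps$-separated.

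Since $d$ is even, the sign of a component does not matter, and negating any one coordinate in $I$ turns $T^+$ into $T^-$. The two tensors therefore agree at every position whose support misses an element of $I$. They also agree when the support is not contained in $I$. By Lemma~\ref{lem:hybrid}, a position with support exactly $I$ is read with probability at least $1/3$. For a non-adaptive algorithm this probability does not depend on the input. Summing over $I$ gives $\frac13\binom n4$ queries.

\subsection{Upper bounds for complex components}

For $d=3$ we read the whole tensor. Let $d\ge4$. Define the \emph{layer} $L_k$ as the set of indices $a$ such that the first nonzero coordinate of $u_a$ is the $k$-th.

\begin{lemma}\label{lem:layers}
The components are determined by $2n^3$ adaptive queries, all at positions of the form $(k,\dots,k,i,j,l)$. In particular, they are determined by $n^4$ non-adaptive queries.
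\end{lemma}
\begin{proof}
Suppose that the layers before $L_k$ are known, and subtract them from $T$. The later layers have $u_{ak}=0$. Since $d>3$, the entries at positions $(k,\dots,k,i,j,l)$ now form the matrices
\[
Q_l=\sum_{a\in L_k}u_{ak}^{d-3}u_{al}\,u_au_a^T .
\]
Read $Q_k$. Its image is the span of the layer. Choose $|L_k|$ coordinates $l$ onto which this span projects injectively, and read the corresponding $Q_l$. In Lemma~\ref{lem:split}, the vectors $c_a$ with $a\in L_k$ are then linearly independent, so the classes are singletons. We obtain each matrix $u_{ak}^{d-2}u_au_a^T$, and hence $u_a$ up to a $d$-th root of unity. The total cost is at most $\sum_k(1+|L_k|)n^2=2n^3$.
\end{proof}

We write $u\circ v$ for the coordinatewise product of two vectors, and $u^{\circ m}$ for the coordinatewise power.

\begin{lemma}\label{lem:odd}
For odd $d\ge5$, the components are determined by $2n^3$ non-adaptive queries.
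\end{lemma}
\begin{proof}
Put $m=d-2$. We read the entries that make up
\[
Q_k=\sum_au_{ak}^m\,u_au_a^T\quad(k\in[n])\qquad\text{and}\qquad R=\sum_au_a\otimes u_a^{\circ(m-1)}\otimes u_a^{\circ2}.
\]
Group the components into classes $C$ according to the direction of $u_a^{\circ m}$. By Lemma~\ref{lem:split}, the $Q_k$ determine the decomposition $\C^n=\bigoplus_CS_C$. Projecting the first factor of $R$ gives, for each class, the partial sum $R_C$ over $a\in C$.

We check that Theorem~\ref{th:unique} applies to $R_C$. All components in $C$ have the same support, and we restrict them to it. Fix one of them, $u$. Each of them can be written $u_a=\lambda_a\,u\circ\zeta_a$, where $\lambda_a\neq0$ and $\zeta_a$ is a vector of $m$-th roots of unity. The $\zeta_a$ are linearly independent, and so are their complex conjugates $\zeta_a^{\circ(m-1)}$. Hence the vectors $u_a^{\circ(m-1)}$ with $a\in C$ are linearly independent.

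Suppose next that $u_a^{\circ2}$ and $u_{a'}^{\circ2}$ are proportional, with $a,a'\in C$. Then the ratios $u_{ai}/u_{a'i}$ have a constant square and a constant $m$-th power. Since $m$ is odd they are constant, so $a=a'$.

Thus $R_C$ and $|C|=\dim S_C$ determine the terms $u_a\otimes u_a^{\circ(m-1)}\otimes u_a^{\circ2}$. Each term is homogeneous of degree $d$ in $u_a$, and determines $u_a$ up to a $d$-th root of unity.
\end{proof}

\subsection{Real components at even order}\label{sec:even}

\begin{theorem}\label{th:four}
A diagonalisable tensor of order 4 with real components can be decomposed from $2n^2(2+\log n)$ adaptive exact queries.
\end{theorem}

For $a\in L_j$, put $w_a=u_{aj}^4>0$ and $v_a=u_a/u_{aj}$, so that $T=\sum_aw_av_a^{\otimes4}$. We work with real functions on the set of components. Let $z_i$ be the function $a\mapsto v_{ai}$, and let $1_C$ be the indicator function of a set $C$. Define
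\[
\langle f,h\rangle=\sum_aw_af(a)h(a),\qquad\Phi(f)=\sum_aw_af(a)v_a\in\R^n .
\]
The form $\langle\cdot,\cdot\rangle$ is positive definite, and $\Phi(f)_l=\langle f,z_l\rangle$. The coordinates of $\Phi(z_iz_jz_k)$ are the entries $T_{ijkl}$ with $l\in[n]$.

The algorithm has stages $k=1,\dots,n$. At the start of stage $k$, the set $L_1\cup\dots\cup L_{k-1}$ is divided into \emph{classes} according to the values of $z_1,\dots,z_{k-1}$. Each class lies in a single layer. We maintain the following data for each class $C$:
\begin{enumerate}
\item[(a)] the constant values $z_1(C),\dots,z_{k-1}(C)$;
\item[(b)] the matrix $G_C=\sum_{a\in C}w_av_av_a^T$, whose columns are the vectors $\Phi(1_Cz_i)$;
\item[(c)] the vectors $\Phi(1_Cz_i^2)$ for all $i\in[n]$.
\end{enumerate}
In particular we know the images $S_C$ of the $G_C$, and these spaces are in direct sum. At the start of stage 1 there are no classes.

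\begin{claim}\label{cl:fibre}
During stage $k$, for any given $i$, the vectors $\Phi(1_Cz_kz_i)$ for all classes $C$ can be obtained with at most $n$ queries in total.
\end{claim}
\begin{proof}
Treat the layers $j=1,\dots,k-1$ in order. The function $z_j$ equals 1 on $L_j$ and vanishes on later layers, so
\[
\Phi(z_jz_kz_i)=\Phi(1_{L_j}z_kz_i)+\sum_{C\subseteq L_1\cup\dots\cup L_{j-1}}z_j(C)\,\Phi(1_Cz_kz_i).
\]
The last sum is already known. Hence each coordinate of $\Phi(1_{L_j}z_kz_i)$ costs one query. This vector lies in the known space $\bigoplus_{C\subseteq L_j}S_C$ of dimension $|L_j|$, so $|L_j|$ suitable coordinates determine it. Its summands in the spaces $S_C$ are the required vectors.
\end{proof}

The task of stage $k$ is to learn the matrices
\[
A_C=\big(\langle z_kz_i,1_Cz_l\rangle\big)_{i,l}\qquad\text{and}\qquad P=\big(\langle z_kz_i,z_kz_l\rangle\big)_{i,l}=(T_{kkil})_{i,l}.
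\]
They are symmetric. For the analysis, let $\mu$ be a function that equals, on each class, a most frequent value of $z_k$ on that class, and is zero outside the classes. Let $D_k$ be the support of $z_k-\mu$. The algorithm does not need to know $\mu$ or $D_k$.

\begin{claim}\label{cl:slice}
The matrices $A_C$ and $P$ can be obtained with at most $n+2n|D_k|$ queries.
\end{claim}
\begin{proof}
Read the diagonal of $P$. The diagonal of $A_C$ is known from~(c), since $(A_C)_{ii}=\Phi(1_Cz_i^2)_k$. To \emph{pay} for an index $j$ means to obtain column $j$ of $P$ and of every $A_C$. By Claim~\ref{cl:fibre} this costs at most $2n$ queries.

We scan $i=1,\dots,n$. Let $J$ be the set of indices paid for so far, and let $Y$ be the space spanned by the functions
\[
1_Cz_j\quad(C\text{ a class},\ j\in J\cup\{i\})\qquad\text{and}\qquad z_kz_j\quad(j\in J).
\]
Every inner product among these generators and $z_kz_i$ is either zero or an entry of $G_C$, $A_C$ or $P$ with both indices in $J\cup\{i\}$. All such entries are known. Since the form is positive definite, this Gram matrix tells us whether $z_kz_i\in Y$. If so, it also gives an expression of $z_kz_i$ in the generators.

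If $z_kz_i\notin Y$, we pay for $i$. Otherwise we store the expression. For each generator $f$ and each class $C$, the vector $\Phi(1_Cf)$ is known: it is zero, a column of $G_C$, or a paid column of $A_C$. By linearity we obtain $\Phi(1_Cz_kz_i)$, which is column $i$ of $A_C$.

At the end of the scan every $A_C$ is known. For an unpaid index $i$, the stored expression writes $P_{il}=\langle z_kz_i,z_kz_l\rangle$ as a combination of entries of the $A_C$ and of paid columns of $P$. So $P$ is known too.

It remains to count the paid indices. The functions $\mu z_j$ with $j\in J\cup\{i\}$ belong to $Y$. So if $(z_k-\mu)z_i$ is a linear combination of the functions $(z_k-\mu)z_j$ with $j\in J$, then $z_kz_i\in Y$ and we do not pay. Hence the functions $(z_k-\mu)z_j$, for $j$ paid, are linearly independent. They are all supported on $D_k$, so there are at most $|D_k|$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:four}]
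We first update the data. Apply Lemma~\ref{lem:split} to $G_C$ and $A_C=\sum_{a\in C}w_av_{ak}v_av_a^T$. It splits $C$ into the level sets $C'$ of $z_k$, and gives $G_{C'}$ and $z_k(C')G_{C'}$. This provides (a) and (b) for $C'$. We get (c) by decomposing $\Phi(1_Cz_i^2)$ along $S_C=\bigoplus S_{C'}$.

The layer $L_k$, if it is not empty, becomes a new class with values $(0,\dots,0,1)$. Summing over all the refined classes $C'$, we have
\begin{align*}
G_{L_k}&=P-\sum_{C'}z_k(C')^2\,G_{C'},\\
\Phi(1_{L_k}z_i^2)&=\Phi(z_kz_i^2)-\sum_{C'}z_k(C')\,\Phi(1_{C'}z_i^2).
\end{align*}
The first formula needs no query. The vector in the second lies in the image of $G_{L_k}$, so it costs $|L_k|$ queries for each $i$. Stage $k$ therefore costs at most $n+2n|D_k|+n|L_k|$ queries.

We bound $\sum_k|D_k|$ by the smaller-half argument familiar from partition refinement~\cite{Hop71}. A component belongs to $D_k$ at the stage where it joins a class. After that, it belongs to $D_k$ only if its new class has at most half the size of its old one. So $\sum_k|D_k|\le n(1+\log n)$, and the total cost is at most $2n^2(2+\log n)$.

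After stage $n$ the classes are singletons. For each of them we know $v_a$ and $w_av_av_a^T$, and hence $u_a=\pm w_a^{1/4}v_a$.
\end{proof}

\subsection{Finishing the proof of Theorem~\ref{th:orders}}

The only remaining case is the adaptive upper bound for real components and even $d\ge6$. As in Lemma~\ref{lem:layers}, suppose that the layers before $L_k$ have been found and subtracted. Fixing $d-4$ indices equal to $k$ gives access to the tensor
\[
R=\sum_{a\in L_k}\tilde u_a^{\otimes4},\qquad\tilde u_a=|u_{ak}|^{(d-4)/4}u_a .
\]
The matrix $(R_{kkij})_{i,j}$ is positive semidefinite of rank $s=|L_k|$, and its image is the span of the layer. Cholesky factorization with diagonal pivoting recovers it from its diagonal and $s$ of its columns~\cite[Chapter 10]{Hig02}. This takes at most $n(s+1)$ queries.

If $s>0$, choose $s$ coordinates onto which the span projects injectively. The restriction of $R$ to these coordinates is a diagonalisable tensor of order 4 and size $s$, with real components. Theorem~\ref{th:four} decomposes it with $2s^2(2+\log s)$ queries. Lifting back to the span gives the $\tilde u_a$ up to sign, and then the $u_a$, since $|\tilde u_{ak}|=|u_{ak}|^{d/4}$. The sizes of the layers add up to $n$, so the total is $O(n^2\log n)$ queries. \qed

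\end{document}
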